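# SPECTRAL CLOSURE: REACHING LOCAL $(k+1)$-WL EXPRESSIVENESS IN RANDOMIZED TIME $O(n^{k+1.69})$ FOR $k\ge2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectralization strengthens the folklore Weisfeiler–Leman test $k$-FWL by filtering signals on $(k+1)$-tuples of nodes. Its power is bounded by local $(k+1)$-WL, whose standard implementation takes time about $n^{k+2}$ on dense graphs, as much as $(k+1)$-FWL. We show that this level of expressiveness is polynomially cheaper. For every fixed $k\ge2$, we give a Monte Carlo test running in time $\widetilde O(n^{k+(\omega+1)/2})=O(n^{k+1.69})$, where $\omega$ is a matrix multiplication exponent. With high probability, it separates any two graphs that local $(k+1)$-WL separates, and no two graphs that are $(k+1)$-FWL equivalent. The algorithm computes a partition of the tuples that no further spectral filter can refine. This partition may be finer than that of local WL. The proof uses a three-term recurrence, which makes most filter responses sparse, and treats the remaining responses in the simple components of a coherent algebra.

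## 1 INTRODUCTION

Higher-order graph neural networks are compared by the graphs they distinguish and by the time they need. On $n$-node graphs, $k$-FWL can be run in time $O(n^{k+1}\log n)$ (Immerman & Lander, 1990), so each additional dimension costs a factor of $n$. This has motivated intermediate tests, including local WL (Morris et al., 2020, LWL) and higher-order spectral invariant WL (Gai et al., 2025, SI OWL).

Anonymous (2027) introduces another intermediate test through *Spectralization*, which records the responses of a rooted graph invariant (RGI) to all spectral filters. Theorem 4.7 of that paper gives, for $k\ge2$,

$$k\text{-FWL}\prec\text{Spec }k\text{-FWL}\preceq(k+1)\text{-LWL}\prec\text{SI }(k+1)\text{-OWL}\prec(k+1)\text{-FWL}.\tag{1}$$

On dense graphs, partition refinement takes time $\widetilde O(n^{k+2})$ for each of the last three tests. To our knowledge, no test as expressive as $(k+1)$-LWL was known to run in time $O(n^{k+2-\varepsilon})$ for any $k\ge2$.

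The filtering viewpoint suggests an improvement. A filter applies one matrix to every line of a tensor, so fast matrix multiplication speeds it up. To reach local WL, however, filters must alternate with nonlinear operations until nothing changes. A round may alter only a few lines, and each round depends on the previous one. There is then no large batch of vectors to multiply.

**Our contributions.** Theorem 4.2 computes a partition of $(k+1)$-tuples that is closed under all such alternations, in randomized time $\widetilde O(n^{k+(\omega+1)/2})$ for every fixed $k\ge2$. It accepts arbitrary initial tuple colors and arbitrary pairwise operators, given as color tables. Corollary 4.3 derives a test that is at least as expressive as every member of (1) except the last, and at most as expressive as the last. For $k=2$, the running time drops from $\widetilde O(n^4)$ to $O(n^{3.69})$.

Two observations drive the proof. First, a centered update interacts only with cells that split within three consecutive rounds. Its response is therefore sparse on average. Second, the Gram matrix of the updates with dense responses is itself an invariant of node pairs. We collect these invariants in an algebra that can grow only $O(n)$ times. Between growth steps, even a small batch can be processed at the per-vector cost of a large one.

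Proposition 4.4 adds a simpler result: for the adjacency matrix and the Laplacian, one random filter suffices to decide Spec $k$-FWL equivalence itself.

## 2 RELATED WORKS

The standard WL running times use the smaller-half rule (Hopcroft, 1971; Cardon & Crochemore, 1982; Berkholz et al., 2017). Refinement by matrix–vector products appears in Kersting et al. (2014) and Biondi et al. (2026). Lichter et al. (2019) bound the number of 2-FWL rounds through chains of algebras, and Skresanov (2021) obtains a randomized $\widetilde O(n^{1+\omega})$ algorithm for coherent closure. We use both ideas. For $k\ge3$, the worst-case number of $k$-FWL rounds is $\Theta(n^{k-1})$ (Döring & Neuen, 2026; Curticapean et al., 2026), which illustrates why accelerating each round separately is insufficient.

Our recurrence adapts the orthogonality argument of Lanczos (1950). Our decoder combines sparse interpolation (Ben-Or & Tiwari, 1988; Kaltofen & Lakshman, 1988) with sampling at several rates, as in Indyk & Woodruff (2005). Decomposing an algebra through a random element follows Eberly & Giesbrecht (2000), and our identity tests follow Freivalds (1977).

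## 3 PRELIMINARIES

**Notations.** Let $V=[n]$ and fix $q=k+1\ge3$. A *signal* is a function on $V^q$. An *$i$-line* consists of the $n$ tuples with prescribed entries outside coordinate $i$. We write $f_\ell$ for the restriction of a signal $f$ to a line $\ell$, viewed as a row vector. For an $n\times n$ matrix $B$, define $f\times_iB$ by $(f\times_iB)_\ell=f_\ell B$ on every $i$-line.

For a partition $\mathcal P$ of $V^q$, let $\langle\mathcal P\rangle$ be the space of rational signals constant on its classes. A *cell* is a nonempty intersection of a class with a line.

The input consists of integer colorings $\chi$ of $V^q$ and $\psi$ of $V^2$. After refining $\psi$, we assume that $\psi(u,v)$ determines $\psi(v,u)$ and whether $u=v$. The indicators of its colors are the *color matrices*. Their span $\mathcal B$ is closed under transposition.

**Expressiveness.** A function on tuples is *definable* if its level sets are definable on $(V,\chi,\psi)$ in $\mathsf C^{q+1}$, counting logic with $q+1$ variables. Definable functions are invariant under automorphisms. They are closed under pointwise operations and summation over a variable, provided at most $q+1$ variables are involved. Two graphs are $q$-FWL equivalent exactly when they satisfy the same $\mathsf C^{q+1}$ sentences (Cai et al., 1992).

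The test $q$-LWL starts from atomic types. For each $i$, it aggregates the colors of $\boldsymbol v^{i\leftarrow w}$ over the neighbors $w$ of $v_i$. SI $q$-OWL starts from the adjacency eigenspace projection invariants of the coordinate pairs. It aggregates over all $w$, tagging each color with the invariant of $(v_i,w)$.

**Coherent Configurations.** A partition $\mathcal X$ of $V^2$ is *coherent* if the span $\mathcal A$ of its class indicators contains $I$ and is closed under products and transposition. Its diagonal classes divide $V$ into *fibers*. Every class lies in a product $W\times Y$ of fibers and meets each row and column of that product. We write $I_Y$ for the diagonal indicator of $Y$. The *coherent closure* of a partition is its coarsest coherent refinement, which 2-FWL computes.

**Computation.** We use a word RAM, and $\widetilde O$ hides polylogarithmic factors. Let $\omega\in(2,3]$ be any constant for which a rational bilinear algorithm multiplies matrices in $O(n^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). The preprint of OpenAI (2026) allows every $\omega>9/4$, which would replace $1.69$ by $1.63$ throughout.

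These algorithms work modulo all large primes. For $m\le n$, Gaussian elimination on an $m\times n$ matrix takes $O(nm^{\omega-1})$ operations (Ibarra et al., 1982). *With high probability* (w.h.p.) means with probability $1-O(n^{-c})$ for any prescribed constant $c$. A *large prime* lies between $n^{c'}$ and $2n^{c'}$, for a sufficiently large constant $c'$.

## 4 SPECTRAL CLOSURE

**Definition 4.1.** A partition $\mathcal P$ is *$\psi$-stable* if $f\times_iB\in\langle\mathcal P\rangle$ for all $f\in\langle\mathcal P\rangle$, $i\in[q]$ and $B\in\mathcal B$.

Suppose that $\psi$ determines the entries of a symmetric graph operator $T$. On a fixed graph, every order-$q$ spectral filter is a polynomial in the maps $f\mapsto f\times_iT$. It therefore preserves the real signals that are constant on the classes of a $\psi$-stable partition. Pointwise functions preserve them too. Consequently, no sequence of filters and nonlinearities, applied to such signals, can split a class.

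**Theorem 4.2.** *Fix $q\ge3$. Given $\chi$ and $\psi$, a randomized algorithm running in time*
$$\widetilde O\big(n^{q+(\omega-1)/2}\big)$$
*returns, w.h.p., a $\psi$-stable partition that refines $\chi$ and whose classes are definable.*

Definability excludes trivial answers, such as separating all tuples regardless of the symmetries of the input.

**Corollary 4.3.** *Fix $k\ge2$. There is a randomized test on pairs of $n$-node graphs that runs in time $\widetilde O(n^{k+(\omega+1)/2})$ and satisfies the following w.h.p.*

*(i) It separates the graphs if SI $(k+1)$-OWL, $(k+1)$-LWL or Spec $k$-FWL does.*

*(ii) It does not separate them if they are $(k+1)$-FWL equivalent.*

A single spectralization is cheaper still. Let $\omega_k$ be any exponent for multiplying an $n^k\times n$ matrix by an $n\times n$ matrix. One may take $\omega_k=k-1+\omega$. The infimum of $\omega_k-(k+1)$ tends to zero as $k\to\infty$ (Lotti & Romani, 1983).

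**Proposition 4.4.** *For fixed $k\ge2$ and $T\in\{A,L\}$, Spec $k$-FWL equivalence can be decided w.h.p. in time $\widetilde O(n^{\omega_k})$.*

## 5 REFINEMENT VIA SPARSE AND LOW-RANK RESPONSES

We first describe a process in exact arithmetic. We then state the two tools that simulate it quickly.

### 5.1 The Refinement Process

Call a partition *regular* if, for each $i$, any two $i$-lines that meet a common class meet every class in equally many tuples. The $i$-lines with the same intersection sizes form a *bundle*. The union of a bundle is a union of classes.

The *weight* $\operatorname{wt}(h)$ of a function $h$ on a line is a sum over the cells $C$ of that line. The contribution of $C$ is the smaller of two numbers:

- the number of nonzero entries of $h$ on $C$;
- one plus the number of entries on $C$ that differ from a most frequent value.

Set $\theta=\lceil n^{(\omega-1)/2}\rceil$. Let $\mathcal P_0$ be the coarsest regular refinement of $\chi$. Initialize $\mathcal X$ as the coherent closure of $\psi$, with span $\mathcal A$. Round $t=0,1,\dots$ performs the following steps for each direction $i$.

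1. **Center.** Draw $x\in\langle\mathcal P_t\rangle$ with independent uniform class values in $[n^{4q}]$, or in a larger polynomial range for smaller error. For $t\le1$, put $g=x$. Otherwise put $g=x-Ex$, where $E$ averages over the $\mathcal P_{t-1}$-cells of the $i$-lines.
2. **Classify.** The *response* on a line $\ell$ is the vector-valued function $h_\ell=(g_\ell B)_B$, indexed by the color matrices. The line is *heavy* if $t\le1$ or if $\operatorname{wt}(h_\ell)>\theta$ with respect to $\mathcal P_t$. Otherwise it is *light*.
3. **Enlarge.** Let $F$ be the $m\times n$ matrix of the heavy rows $g_\ell$, and let $\Pi$ be the orthogonal projector onto its row space. If $0<m<n$ and $\Pi\notin\mathcal A$, refine $\mathcal X$ by the entries of $F^\top F$ and take the coherent closure.
4. **Label.** Give position $v$ of $\ell$ a label recording $h_\ell(v)$ and whether $\ell$ is heavy. If $\ell$ is heavy and $m<n$, use $((g_\ell\mathbf 1_R)(v))_{R\in\mathcal X}$ in place of $h_\ell(v)$.

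Let $\mathcal P_{t+1}$ be the coarsest regular refinement of $\mathcal P_t$ on whose classes all $q$ labelings are constant. Stop when $\mathcal P_{t+1}=\mathcal P_t$.

**Lemma 5.1.** *All classes produced by the process are definable. W.h.p., every round satisfies*
$$\langle\mathcal P_t\rangle\times_i\mathcal B\subseteq\langle\mathcal P_{t+1}\rangle\qquad(i\in[q]).\tag{2}$$

Whenever a class splits, a largest part keeps its name and the other tuples *move*. A tuple moves $O(\log n)$ times. Let $\mu_t(\ell)$ count the tuples of $\ell$ that move between $\mathcal P_t$ and $\mathcal P_{t+1}$. Then
$$\sum_{t,\ell}\mu_t(\ell)=\widetilde O(n^q).\tag{3}$$

**Lemma 5.2.** *If (2) holds, then in every round $t\ge2$,*
$$\operatorname{wt}(h_\ell)\le3\big(\mu_{t-2}(\ell)+\mu_{t-1}(\ell)+\mu_t(\ell)\big).$$

Thus only $\widetilde O(n^q/\theta)$ heavy lines occur after the first two rounds, counted with repetition.

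### 5.2 Light Lines

A response of small weight can be recovered from a short linear sketch, even when its support contains large cells.

**Proposition 5.3.** *Let $p$ be a large prime. There is a random linear map $\sigma:\mathbb F_p^n\to\mathbb F_p^{\widetilde O(\theta)}$ with the following property. Fix a vector $h$ and a partition of $V$ into cells, independently of $\sigma$. Suppose we are given $\sigma(h)$ and can look up the cell of each vertex, each size $|C|$, and each sketch $\sigma(\mathbf 1_C)$. Then, w.h.p. and in time $\widetilde O(\theta(1+\operatorname{wt}(h)))$, we can decide whether $\operatorname{wt}(h)\le\theta$. If so, we can also express $h$ as a combination of $\widetilde O(\theta)$ cell indicators and unit vectors.*

### 5.3 Heavy Lines

When $m\ge n$, matrix multiplication costs $O(n^{\omega-1})$ per heavy line. For small $m$, computing $FB$ resembles online matrix–vector multiplication (Henzinger et al., 2015). We avoid this product. Since $\mathcal B\subseteq\mathcal A$, a random element of $F\mathcal A$ makes every distinction that $FB$ makes, and it is easier to generate.

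**Proposition 5.4.** *Let $\mathcal A$ be the span of a coherent configuration over $\mathbb F_p$, with $p$ a large prime. After $\widetilde O(n^\omega)$ randomized preprocessing, the following query can be answered w.h.p. in time $\widetilde O(nm^{\omega-1})$.*

*The input is $F\in\mathbb F_p^{m\times n}$, with $m\le n$, chosen independently of the preprocessing. Its row space is nondegenerate for the standard bilinear form and has orthogonal projector $\Pi$. The query decides whether $\Pi\in\mathcal A$. If so, it returns a matrix in $F\mathcal A$ that separates any two positions separated by some matrix in $F\mathcal A$.*

Light lines cost $\widetilde O(n^q\theta)$ in total, and heavy lines cost $\widetilde O(n^{q+\omega-1}/\theta)$. Our choice of $\theta$ balances these terms.

## 6 CONCLUSION

For every fixed $k\ge2$, a randomized algorithm attains at least the expressiveness of local $(k+1)$-WL in time $O(n^{k+1.69})$. Every test below $(k+1)$-FWL in (1) can therefore be matched polynomially faster than the standard implementation of $(k+1)$-FWL. The saving comes from the structure that Spectralization exposes: all lines are acted on by the same operators.

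## REFERENCES

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

Anonymous. Spectralization: Generalizing spectral invariants for expressive graph learning. Submission to *ICLR*, 2027.

M. Ben-Or and P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. *STOC*, 1988.

C. Berkholz, P. Bonsma, and M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.*, 2017.

F. Biondi, M. Tribastone, and M. Tschaikowski. Scaling Weisfeiler–Leman expressiveness analysis to massive graphs with GPUs. arXiv:2607.02603, 2026.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

A. Cardon and M. Crochemore. Partitioning a graph in $O(|A|\log_2|V|)$. *Theoret. Comput. Sci.*, 1982.

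R. Curticapean, M. Liu, D. Neuen, and T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.

S. Döring and D. Neuen. The classical Weisfeiler–Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

W. Eberly and M. Giesbrecht. Efficient decomposition of associative algebras over finite fields. *J. Symbolic Comput.*, 2000.

R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.

J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.

M. Giesbrecht. Nearly optimal algorithms for canonical matrix forms. *SIAM J. Comput.*, 1995.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.

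J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. *Theory of Machines and Computations*, 1971.

O. Ibarra, S. Moran, and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. *J. Algorithms*, 1982.

N. Immerman and E. Lander. Describing graphs: A first-order approach to graph canonization. *Complexity Theory Retrospective*, 1990.

P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

E. Kaltofen and Y. N. Lakshman. Improved sparse multivariate polynomial interpolation algorithms. *ISSAC*, 1988.

W. Keller-Gehrig. Fast algorithms for the characteristic polynomial. *Theoret. Comput. Sci.*, 1985.

K. Kersting, M. Mladenov, R. Garnett, and M. Grohe. Power iterated color refinement. *AAAI*, 2014.

C. Lanczos. An iteration method for the solution of the eigenvalue problem of linear differential and integral operators. *J. Res. Nat. Bur. Standards*, 1950.

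M. Lichter, I. Ponomarenko, and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. *LICS*, 2019. arXiv:1905.03008.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 1983.

C. Morris, G. Rattan, and P. Mutzel. Weisfeiler and Leman go sparse. *NeurIPS*, 2020.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

S. Skresanov. The probabilistic Weisfeiler–Leman algorithm. arXiv:2112.13045, 2021.

## A LIMITATIONS AND DISCUSSIONS

Theorem 4.2 does not compute the coarsest stable partition. Accordingly, Corollary 4.3 leaves its answer unspecified on pairs that $(k+1)$-FWL separates but SI $(k+1)$-OWL does not. We do not know whether exact local WL equivalence admits the same speedup. Our test also processes the two graphs together and does not produce separate graph embeddings.

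The gain concerns dense graphs or dense pairwise encodings. Local $(k+1)$-WL already runs in time $\widetilde O(n^k(n+|E|))$, which is better on sufficiently sparse graphs. Our algorithm may use as much space as time and relies on fast matrix multiplication. We make no claim about its practical performance.

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.2

By Lemma 5.1, the exact process returns the required partition w.h.p. We simulate it over a finite field. For the analysis, fix its draws $x$ and assume (2). This fixes the exact run, which has at most $n^q$ rounds. All other random choices are independent of that run.

**Reduction modulo a prime.** Consider the nonzero numbers among:

- the entries of labels, and differences of corresponding entries;
- for batches with $0<m<n$, the differences of entries of $F^\top F$ and of $\Pi$;
- for those batches, $\det(F_0F_0^\top)$, where $F_0$ is a row basis of $F$.

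There are polynomially many such rationals, each of polynomial bit length. W.h.p., a random large prime $p$ divides none of their numerators or denominators. The entries of $g$ have denominators at most $n$. Reduction modulo $p$ thus preserves the equality and zero patterns of labels. It also preserves the equality pattern of $F^\top F$, the rank and nondegeneracy of the row space of $F$, and whether $\Pi\in\mathcal A$.

Choose one uniform $\mathbb F_p$-combination $B_*$ of the color matrices. A fixed nonzero linear form in its coefficients vanishes with probability $1/p$. Hence, w.h.p., the scalars $(g_\ell B_*)(v)$ have the same equality and zero patterns as the vectors $h_\ell(v)$ in every step. In particular, they give the same weights.

**Maintaining the partition.** Store the cells of each class in each direction, and the tuples of each cell. For each cell $C$, also store $|C|$, $\sigma(\mathbf 1_C)$ and $\sigma(\mathbf 1_CB_*)$. The sketches of all unit vectors and all rows of $B_*$ take $\widetilde O(n^2\theta)$ time to precompute. Each move then costs $\widetilde O(\theta)$. By (3), initialization and all updates cost $\widetilde O(n^q\theta)$.

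Restoring regularity is ordinary color refinement on the incidence graph of tuples and lines, with lines colored by direction. This graph has $qn^q$ edges. The smaller-half algorithm queues an externally imposed split just as it queues one of its own. Its total cost over the run is therefore $\widetilde O(n^q)$.

**Light lines.** Let $t\ge2$. The vector $g_\ell$ vanishes on every $\mathcal P_{t-1}$-cell in which no tuple moved. It is a combination of at most $2\mu_{t-1}(\ell)$ current cell indicators. We find these from the record of moves and draw only the values of $x$ that they require.

Lines with $\mu_{t-1}(\ell)=0$ have zero response and need no work. For each other line, assemble $\sigma(g_\ell B_*)$ from the stored sketches and apply Proposition 5.3. This classifies the line and recovers its response if it is light. The cost is
$$\widetilde O\big(\theta(\mu_{t-1}(\ell)+\operatorname{wt}(h_\ell))\big).$$
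By Lemma 5.2 and (3), these costs sum to $\widetilde O(n^q\theta)$.

**Heavy lines.** Write out $F$. If $m\ge n$, compute $FB_*$ in time $O(mn^{\omega-1})$. If $0<m<n$, apply Proposition 5.4. When it reports $\Pi\notin\mathcal A$, enlarge $\mathcal X$, redo the preprocessing and repeat the query. The second query succeeds because, over $\mathbb Q$, the projector $\Pi$ is a polynomial in $F^\top F$. The returned matrix has exactly the equality pattern prescribed in Step 4.

Apart from enlargements, each heavy line costs $\widetilde O(n^{\omega-1})$. Including the first two rounds, the total is
$$\widetilde O\big((n^{q-1}+n^q/\theta)\,n^{\omega-1}\big)=\widetilde O(n^{q+\omega-1}/\theta).$$

**Applying the labels.** In each direction, the labels are now described by values on listed cells and tuples, with a default value elsewhere. Using the stored sizes, compute the frequency of each label in each affected class. List the tuples whose label differs from a chosen most frequent one.

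This takes time nearly linear in the description and the resulting list. In particular, we enumerate unlisted cells only when the default is not the chosen label. A listed tuple ends the round in a class of at most half the previous size, so all lists together have length $\widetilde O(n^q)$. Produce the lists for all directions, apply the splits, and restore regularity.

**Enlargements.** A strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members (Lichter et al., 2019, Theorem 5). An algebra generated by real matrices closed under transposition is semisimple. Each enlargement adds $\Pi$, so there are at most $2n$ enlargements.

We compute closures by 2-FWL rounds. W.h.p., one round is simulated by multiplying two independent random matrices that are constant on the current classes. This costs $\widetilde O(n^\omega)$.

The algebra generated by a partition is spanned by words of length at most $n^2$. After $O(\log n)$ rounds, it is therefore contained in the span of the new partition. Either that partition is coherent or the generated algebra has grown. All these algebras form one chain over the entire run, so there are $O(n\log n)$ rounds in total. Closures, Gram matrices and preprocessing together cost $\widetilde O(n^{\omega+1})$.

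**Total cost.** Until its first error, the simulation follows the fixed exact run. A union bound over polynomially many operations shows that no error occurs w.h.p. We stop the algorithm if it exceeds its time budget, which is
$$\widetilde O\big(n^q\theta+n^{q+\omega-1}/\theta+n^{\omega+1}\big).$$
Since $q\ge3$ and $\omega\le3$, this is $\widetilde O(n^{q+(\omega-1)/2})$. □

### B.2 Proof of Corollary 4.3

Take the disjoint union of the graphs $G$ and $H$, together with the relation of belonging to the same graph. Let $\psi$ be its stable 2-FWL coloring, computed in time $\widetilde O(n^3)$. Put $\chi(\boldsymbol v)=(\psi(v_a,v_b))_{a,b\in[q]}$ and apply Theorem 4.2. Separate the graphs if some output class contains different numbers of tuples from $V(G)^q$ and $V(H)^q$.

For a pair within one graph, $\psi$ determines all its walk counts and all power traces of that graph. It therefore determines the eigenspace projection invariant. The indicator of any value of this invariant, extended by zero to mixed pairs, lies in $\mathcal B$.

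Extend each SI $q$-OWL color indicator by zero to mixed tuples. Initially, these indicators lie in $\langle\mathcal P\rangle$. Every multiplicity used by an update has the form $f\times_iB$, with $f$ a current indicator and $B\in\mathcal B$. By stability and induction, $\mathcal P$ refines the SI colors at every round. Together with (1), this proves (i).

If $G$ and $H$ are $q$-FWL equivalent, then the union with $G$ marked is $\mathsf C^{q+1}$-equivalent to the union with $H$ marked. Indeed, Duplicator can play the bijective pebble game separately on the two parts. Since $\psi$ is definable with three variables, every output class is $\mathsf C^{q+1}$-definable in the unmarked union. It thus has equally many tuples in the two parts, proving (ii). □

### B.3 Proof of Proposition 4.4

First compare $\det(tI-T_G)$ and $\det(tI-T_H)$ at a random $t$, modulo a random large prime. If they differ, 2-FWL separates the graphs, and so does Spec $k$-FWL. Otherwise, w.h.p. the spectra agree.

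Fix an order $d\in\{k,k+1\}$. By Theorem 4.4 of Anonymous (2027), two $d$-tuples then have equal spectralized atomic types exactly when all projector responses $[P_{\boldsymbol r}\Phi_\tau](\boldsymbol v)$ agree. Here $\Phi_\tau$ indicates an atomic type, and $P_{\boldsymbol r}$ is a tensor product of eigenspace projectors. By uniqueness of partial fractions, this is equivalent to equality of the rational functions
$$\sum_\tau s_\tau\sum_{\boldsymbol r}\frac{[P_{\boldsymbol r}\Phi_\tau](\boldsymbol v)}{\prod_{j=1}^d(t_j-\lambda_{r_j})}.$$

Multiplication by $\prod_j\det(t_jI-T)$ gives integer polynomials of degree $O(n)$ whose coefficients have polynomial bit length. One random evaluation modulo a random large prime preserves all their inequalities w.h.p. To evaluate them on all tuples, multiply $\sum_\tau s_\tau\Phi_\tau$ by one resolvent $(t_jI-T)^{-1}$ in each direction. This takes $\widetilde O(n^{\omega_k})$ time.

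Now form a digraph on the $k$-tuples and $(k+1)$-tuples of the two graphs, colored by order and by these values. Add arcs $\boldsymbol v\to(\boldsymbol v,w)$, and arcs $(\boldsymbol v,w)\to\boldsymbol v^{i\leftarrow w}$ labeled by $i$. Refinement by out-neighbor counts induces exactly the stable Spec $k$-FWL partition. It takes $\widetilde O(n^{k+1})$ time (Cardon & Crochemore, 1982). □

## C PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.1

Assume inductively that the partitions constructed so far, including $\mathcal X$, have definable classes. The signals $x$ and $g$, the responses and the labels arise from pointwise operations and sums along lines. Weights are determined by counts within lines. All these functions are therefore definable. So is
$$(F^\top F)(y,y')=\sum_{\ell\text{ heavy}}g_\ell(y)g_\ell(y'),$$
because a line uses $q-1$ variables. Regular refinement and coherent closure preserve definability. This proves the first assertion.

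We prove (2) by induction. Since $\mathcal X$ refines $\psi$, the labels determine $g\times_iB$ for every color matrix $B$. Hence $g\times_iB\in\langle\mathcal P_{t+1}\rangle$.

Let $t\ge2$. The average of $x$ over the intersection of a $\mathcal P_{t-1}$-class with a line is the same throughout each $\mathcal P_t$-bundle $U$. Thus $Ex=\sum_U\mathbf 1_Uf_U$ with $f_U\in\langle\mathcal P_{t-1}\rangle$. Each $\mathbf 1_U$ is constant on lines, so the induction hypothesis gives
$$(Ex)\times_iB=\sum_U\mathbf 1_U\,(f_U\times_iB)\in\langle\mathcal P_t\rangle.$$
It follows that $x\times_iB\in\langle\mathcal P_{t+1}\rangle$. For $t\le1$, this is immediate.

If some $f\times_iB$ with $f\in\langle\mathcal P_t\rangle$ separates two tuples, then $x\times_iB$ separates them except with probability at most $n^{-4q}$. A union bound over pairs, directions and at most $n^q$ rounds proves (2). □

### C.2 Proof of Lemma 5.2

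Let $C$ be a $\mathcal P_{t-2}$-cell of $\ell$, and let $B$ be a color matrix. By (2), the vector $\mathbf 1_CB^\top$ is constant on the $\mathcal P_{t-1}$-cells. The vector $g_\ell$ sums to zero on each of them. Therefore
$$\langle g_\ell B,\mathbf 1_C\rangle=\langle g_\ell,\mathbf 1_CB^\top\rangle=0.\tag{4}$$
By construction, $h_\ell$ is also constant on the $\mathcal P_{t+1}$-cells.

Let $M$ be the set of tuples of $\ell$ that move between $\mathcal P_{t-2}$ and $\mathcal P_{t+1}$. A $\mathcal P_{t-2}$-cell that avoids $M$ is still a cell of $\mathcal P_{t+1}$. By (4), $h_\ell$ vanishes on it.

There are at most $|M|$ other $\mathcal P_{t-2}$-cells, and each contains at most one $\mathcal P_t$-cell that avoids $M$. Together they contain at most $2|M|$ cells of $\mathcal P_t$. On each such cell $C'$, the response is constant outside $M$, so $C'$ contributes at most $1+|C'\cap M|$ to the weight. Hence $\operatorname{wt}(h_\ell)\le3|M|$. □

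### C.3 Proof of Proposition 5.3

We use sparse interpolation in the following standard form. If $f\in\mathbb F_p^n$ has at most $K$ nonzero entries, it can be recovered from the sums $\sum_vf(v)v^a$, $0\le a<2K$, in randomized time $\widetilde O(K)$. One finds the shortest linear recurrence, computes its roots and solves a Vandermonde system (Ben-Or & Tiwari, 1988; Kaltofen & Lakshman, 1988). On other inputs, the procedure either fails or returns some vector with at most $K$ nonzero entries.

**The sketch.** Let $L$ be a sufficiently large multiple of $\log n$, and put $K=(4L+4)\theta$. For $0\le j\le\lceil\log_2n\rceil$, include each vertex in $R_j$ independently with probability $2^{-j}$. Thus $R_0=V$. The sketch of $h$ consists of the $2K$ power sums of each restriction $h\mathbf 1_{R_j}$, together with one checksum $\langle h,r\rangle$ for a uniform vector $r$.

**The decoder.** Start with residual $h$ and process $j$ in decreasing order. At stage $j$, recover the residual on $R_j$. Consider the cells with $L2^j\le|C|<L2^{j+1}$ that meet the recovered support. If a nonzero value $b$ occurs more than $2^{-j}|C|/2$ times in such a cell, subtract $b\mathbf 1_C$ for one such value and update the sketch.

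After the last stage, recover the whole residual from $R_0$. Verify the resulting expression for $h$ with the checksum, which has played no part in choosing it. If verification succeeds, compute the weight from this expression and the cell sizes. If any step fails, report weight greater than $\theta$.

**Correctness.** An incorrect expression passes with probability $1/p$. It remains to show that recovery succeeds when $\operatorname{wt}(h)\le\theta$.

Call a cell *pure* if one value, its dominant value, fills at least three quarters of it. Every cell contributes at least as much weight as it has entries differing from a most frequent value. Thus the vertices of impure cells and the nondominant positions of pure cells number at most $4\theta$ in total. Also, $h$ is nonzero on at most $\theta$ cells.

By Chernoff bounds, w.h.p. the following hold for every $j$:

- A cell of size less than $L2^{j+1}$ contains at most $4L$ sampled vertices.
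- In a pure cell with $L2^j\le|C|<L2^{j+1}$, the dominant value exceeds the decoder's threshold and no other value does.

Inductively, before stage $j$, the dominant value has been removed from every pure cell of size at least $L2^{j+1}$. The sampled residual then has at most $4\theta+4L\theta=K$ nonzero entries. It is recovered correctly, and the induction continues. At the end, only cells of size less than $L$ remain unprocessed, so the final recovery also succeeds.

**Cost.** Each recovery and each subtraction costs $\widetilde O(\theta)$. If $\operatorname{wt}(h)\le\theta$, at most $\operatorname{wt}(h)$ cells are subtracted. Otherwise, at most $K$ are subtracted per stage, and $K=\widetilde O(\operatorname{wt}(h))$. □

### C.4 Proof of Proposition 5.4

All algebras in this proof are over $\mathbb F_p$, with $p>n^2$. Fix a representative $y_Y$ in each fiber $Y$.

#### C.4.1 Structure of the Algebra

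The algebra $\mathcal A$ is semisimple. Indeed, if $X$ lies in its radical, then $X\mathbf 1_R^\top$ is nilpotent for every class $R$. Its trace is $|R|$ times the value of $X$ on $R$. Since $p\nmid|R|$, we get $X=0$.

By Wedderburn's theorems, $\mathcal A$ is a product of full matrix algebras over finite fields. Let $c_i$ be the identities of these components. In each component we will choose a primitive idempotent $e_i$ supported on $Y_i\times Y_i$ for some fiber $Y_i$. Put $\rho_i=\operatorname{rank}e_i$, so $\sum_i\rho_i\le n$.

For every fiber $W$,
$$\dim(I_W\mathcal Ae_i)\le\rho_i.\tag{5}$$
To see this, note that an element of $I_W\mathcal Ae_i$ is determined by row $y_W$. That row lies in the row space of $e_i$.

#### C.4.2 Preprocessing

**Finding the idempotents.** Choose $Z$ uniformly from the semisimple algebra $\mathcal A^0=\bigoplus_YI_Y\mathcal AI_Y$. Consider the direct sum of one copy of each simple $\mathcal A^0$-module. Its dimension is at most $n$.

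W.h.p., the characteristic polynomial of $Z$ on this module is squarefree. Its discriminant has degree at most $n^2$ in the coordinates of $Z$. The discriminant is nonzero because, over the algebraic closure, the algebra acts as a product of full matrix algebras, each on one copy of its natural module. The claim follows from the Schwartz–Zippel lemma.

Each irreducible factor $\phi$ gives a primary idempotent $e_\phi$, which is a polynomial in $Z$. By squarefreeness, it belongs to a single simple component of $\mathcal A^0$. It therefore belongs to one fiber and one component of $\mathcal A$.

The minimal polynomial of $Z$, and the value at $Z$ of a polynomial of degree at most $n$, can be computed in randomized time $\widetilde O(n^\omega)$ (Giesbrecht, 1995). Factor the minimal polynomial in randomized time $\widetilde O(n^2)$. Split its factors into two halves, split the space into the corresponding kernels, and recurse. There are $O(\log n)$ levels, each costing $\widetilde O(n^\omega)$. We obtain a basis matrix $S$ and factorizations $e_\phi=S_\phi S'_\phi$, where $S_\phi$ is a block of columns of $S$ and $S'_\phi$ is the matching block of rows of $S^{-1}$.

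For uniform $X\in\mathcal A$, the block $(\phi,\phi')$ of $S^{-1}XS$ is nonzero, w.h.p., exactly when the two idempotents belong to the same component. This groups them into sums equal to the $c_i$. Each $c_i$ commutes with all $I_Y$, so it is block diagonal. It is determined by the $n$ entries $c_i(y,y_Y)$ with $y\in Y$. The factorizations give all these vectors in time $O(n^2)$.

Every component receives a primitive $e_\phi$ with constant probability. Take one of its nonzero fiber corners, isomorphic to $\mathbb K^{d\times d}$, and let $N$ count the distinct eigenvalues of $Z$ in $\mathbb K$ on this corner. A uniform matrix is singular with probability at least $1/|\mathbb K|$, so $\mathbb EN\ge1$.

There are at most $2|\mathbb K|^{d-1}$ one-dimensional subspaces, and two distinct ones are both invariant with probability $|\mathbb K|^{-2(d-1)}$. Hence $\mathbb E[N(N-1)]\le4$, and the second moment inequality gives $\Pr(N>0)\ge1/5$. Under squarefreeness, a one-dimensional invariant $\mathbb K$-subspace is an entire primary subspace. Its idempotent is therefore primitive.

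Repeat the construction $O(\log n)$ times, matching components by their stored vectors. In each component, keep an idempotent of least rank. W.h.p., all the chosen $e_i$ are primitive.

From their factorizations, find row and column sets $P_i,Q_i$ of size $\rho_i$ such that $e_i[P_i,Q_i]$ is invertible, and store its inverse. This costs $\sum_iO(n\rho_i^{\omega-1})=O(n^\omega)$. The rank factorization of $e_i$ gives, for $X\in\mathcal Ae_i$ and $X'\in e_i\mathcal A$,
$$XX'=X[\cdot,Q_i]\;e_i[P_i,Q_i]^{-1}\;X'[P_i,\cdot].\tag{6}$$

**Sampling tables.** Choose fresh uniform $Z\in\mathcal A^0$ and $X_0\in\mathcal A$. Every nonzero space $I_W\mathcal Ae_i$ is the natural module $\mathbb K^d$ of a simple component of $\mathcal A^0$.

W.h.p., the vector $I_WX_0e_i$ is cyclic for $Z$ on this space over $\mathbb F_p$. Its Krylov determinant has degree at most $n^2$. It is a nonzero polynomial, since $Z$ can act as multiplication by a generator of the degree-$d$ extension of $\mathbb K$. By (5), the matrices $I_WZ^jX_0e_i$ with $j<\rho_i$ therefore span $I_W\mathcal Ae_i$.

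Store column $y_{Y_i}$ of $Z^jX_0e_i$ for all $i$ and $j<\rho_i$. There are at most $n$ such vectors. Repeated squaring of $Z$, while doubling all unfinished sequences together, computes them in time $\widetilde O(n^\omega)$, as in Keller-Gehrig (1985).

Now draw independent uniform diagonal matrices $\Lambda_j$ that are constant on fibers. Then
$$X=\sum_{j<\rho_i}\Lambda_jZ^jX_0e_i$$
is uniform in $\mathcal Ae_i$. The table gives its column $y_{Y_i}$ in time $O(n\rho_i)$. Every class in $V\times Y_i$ meets this column, so all other entries are available by lookup. We can thus sample $X[\cdot,Q_i]$ in time $O(n\rho_i)$. The same construction with $e_i^\top$ samples $X'[P_i,\cdot]$ for uniform $X'\in e_i\mathcal A$.

#### C.4.3 Answering a Query

Find a row basis $F_0$ of $F$ and compute the factored form
$$\Pi=F_0^\top\big((F_0F_0^\top)^{-1}F_0\big)$$
in time $O(nm^{\omega-1})$.

**Membership.** Let $\mathsf E$ average a matrix over the classes of the configuration. It is the orthogonal projection onto $\mathcal A$ for the entrywise bilinear form. We have $\Pi\in\mathcal A$ exactly when $\mathsf E(\Pi X)=\Pi\,\mathsf E(X)$ for all $X$. Sufficiency follows by taking $X=I$. For necessity, both $\mathcal A$ and $\mathcal A^\perp$ are invariant under left multiplication by $\mathcal A$.

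By self-adjointness of $\mathsf E$, this condition is equivalent to the multilinear identity
$$\big(\mathsf E(r\beta^\top)\alpha\big)^\top\Pi r'=r^\top\Pi\big(\mathsf E(r'\alpha^\top)\beta\big)$$
in four vectors. Choose these vectors at random during preprocessing, and compute the two parenthesized vectors in time $O(n^2)$. A test then costs $O(nm)$ and errs with probability at most $4/p$.

**Multiplicities.** Suppose $\Pi\in\mathcal A$. The idempotent $\Pi c_i$ is a sum of $r_i$ orthogonal primitive idempotents, each conjugate to $e_i$. Hence
$$\operatorname{tr}(\Pi c_i)=r_i\rho_i,\qquad\sum_ir_i\rho_i=\operatorname{rank}\Pi\le m.\tag{7}$$
As $p>n$, these traces and their partial sums determine the corresponding integers.

Arrange the components at the leaves of a balanced binary tree. During preprocessing, store at each node the representing vector of the sum $c$ of the $c_i$ below it. Elements of $\mathcal A$ have constant diagonal on each fiber, so
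$$\operatorname{tr}(\Pi c)=\sum_Y|Y|\sum_{y\in Y}\Pi(y_Y,y)\,c(y,y_Y).$$
The $n$ required entries of $\Pi$ cost $O(nm)$, and each trace then costs $O(n)$. Descending only through nodes with nonzero trace finds all nonzero $r_i$ in time $O(nm\log n)$.

**A random response.** For each $i$ and $j\le r_i$, independently sample $X_{ij}\in\mathcal Ae_i$ and $X'_{ij}\in e_i\mathcal A$. Put
$$D=\sum_{i,j}X_{ij}X'_{ij}.$$
By (6) and (7), sampling takes $O(nm)$ time and expresses $D$ as a product with inner dimensions at most $m$. We can therefore compute $FD$ in time $O(nm^{\omega-1})$.

The space $\Pi\mathcal Ae_i$ has dimension $r_i$ over the field $e_i\mathcal Ae_i$. The uniform vectors $\Pi X_{i1},\dots,\Pi X_{ir_i}$ form a basis except with probability at most $r_i/p$. When they do,
$$\sum_j\Pi X_{ij}\,e_i\mathcal A=\Pi\mathcal Ae_i\mathcal A=\Pi\mathcal Ac_i.$$
Condition on this event for every $i$. The linear map $(X'_{ij})\mapsto\Pi D$ is then onto $\Pi\mathcal A$. Since $F=F\Pi$, the matrix $FD$ is uniform in $F\mathcal A$.

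If some matrix in $F\mathcal A$ separates two positions, then $FD$ fails to separate them with probability $1/p$. A union bound over all pairs of positions completes the proof. □
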